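\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,tabularx}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Def}[Thm]{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Run}{\mathsf{Run}}
\newcommand{\Swap}{\mathsf{Swap}}
\newcommand{\Chk}{\mathsf{Check}}
\newcommand{\Trial}{\mathsf{Trial}}
\newcommand{\Move}{\mathsf{Move}}
\newcommand{\SAW}{\mathsf{SAW}}
\newcommand{\tp}{\operatorname{top}}
\newcommand{\eps}{\varepsilon}
\setlist{nosep}

\title{SAW: The Swap-Audit Wrapper for Enforcing Differential Privacy on Stateless Closed-Source Software}
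\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Software that claims differential privacy (DP) can hide a backdoor. Sun and He gave a mechanism that looks Gaussian to every efficient test, under lattice assumptions, but offers almost no privacy against the holder of a key. They concluded that auditing cannot make closed-source DP software safe. Can a curator nevertheless publish the output of a program it cannot read, and be certain of DP?

We show that it can, if the program keeps no state between calls and the curator has data to spare. Our \emph{swap-audit wrapper (SAW)} is $(\eps,\delta)$-DP for \emph{every} stateless program, with no cryptographic assumption. For any fixed failure probability, it makes $O(\log^2(1/\delta))$ black-box calls, whatever the number of rows and the length of the output. It asks the vendor for one extra, untrusted routine, which reproduces a given output from different rows. Every non-interactive $(O(1),\delta_0)$-DP mechanism on $n$ rows, with finitely many coins and $\delta_0\ll 1/(n\log^2(1/\delta))$, has such a routine. SAW then releases the mechanism's own output on $n$ rows sampled from a database of $O(n\log^2(1/\delta)/\eps)$ rows. The routine takes polynomial time for mechanisms with explicit step-by-step distributions and for discretized DP-SGD.

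For constant $\eps$, any wrapper for this interface whose call count and data overhead are polylogarithmic in $1/\delta$ needs $\Omega(\log(1/\delta)/\log\log(1/\delta))$ of each. Finally, source code cannot replace the extra routine. Under the decisional linear assumption, no efficient wrapper that is given only the code can enforce DP while preserving the outputs of all DP programs.
\end{abstract}

\section{Introduction}

Differential privacy (DP)~\cite{DMNS06} is a property of an algorithm, but a data curator runs a program. Often somebody else wrote that program, and the curator cannot read it. The usual response is to audit it, that is, to run it many times and test its outputs for leakage.

Sun and He~\cite{SH25} showed how badly this can fail. Under lattice assumptions, their Gaussian pancake mechanism (GPM) passes every efficient test that the Gaussian mechanism passes, while an attacker with a secret key can tell neighbouring databases apart. They concluded that closed-source DP software is unsafe even when audited. They recommended open source, formal verification and zero-knowledge proofs, and asked for cheaper ways to exclude backdoors.

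A curator can defeat GPM itself by sampling its own Gaussian noise. The harder case is a program that carries out the whole analysis, such as a proprietary training pipeline or synthetic data generator. It sees the rows and returns a long string, and it may hide an encryption of the rows in that string. The curator knows no meaningful way to average such strings or add noise to them. Existing \emph{privacy wrappers} for untrusted code do not cover this case efficiently. They aggregate or perturb numerical outputs~\cite{NRS07,KL23,LRSS25,SS25,BLMS26,AAS26}, or they need the program's output distributions on a superpolynomial number of subsets of the data~\cite{GKK23}.

We introduce the \textbf{swap-audit wrapper (SAW)}, which either publishes the program's string unchanged or refuses to answer. SAW runs the program on a random sample of rows and obtains an output $y$. It then challenges the program. For each sampled row it offers a few alternatives, and asks for new coins that produce \emph{the same $y$ with every row replaced}. The program must also be able to undo this replacement. SAW repeats the challenge along several short random walks, and releases $y$ if all challenges are met. We prove that \textbf{the result is differentially private for every stateless program}, even against an unbounded attacker who wrote it. SAW does not decide whether a backdoor is present, so this is consistent with the undetectability of GPM.

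The proof uses two ideas. First, requiring that each replacement can be undone makes the walk reversible, whatever the program does. This bounds the probability of producing $y$ with a given row in terms of the probability of producing it without that row. Second, the audit's own verdict must be private, although a malicious program can influence it. We randomize the number and the length of the walks. One row can then be charged either one walk or one step of every walk.

Our contributions are as follows.
\begin{itemize}[leftmargin=*]
\item We define the swap interface and SAW. For a fixed failure probability and a constant number of alternatives per row, SAW makes $O(\log^2(1/\delta))$ calls and needs $O(\log^2(1/\delta)/\eps)$ times the data of one run. A constant number of calls suffices if the data overhead is $O(\delta^{-\alpha}/\eps)$ for a constant $\alpha>0$. \textbf{(Section~\ref{sec:setup})}
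\item We prove that SAW is $(\eps,\delta)$-DP for every stateless program. No sensitivity bound, likelihood or noise sampler supplied by the program is trusted. \textbf{(Section~\ref{sec:privacy})}
\item We show that every non-interactive $(O(1),\delta_0)$-DP mechanism on $n$ rows, with finitely many coins and $\delta_0\ll1/(n\log^2(1/\delta))$, has an implementation that passes the audit. The implementation takes polynomial time for a class that includes discretized DP-SGD. \textbf{(Section~\ref{sec:honest})}
\item We prove lower bounds on the calls and the data needed by any wrapper for this interface. Under the decisional linear assumption, we also show that source code alone does not suffice for efficient enforcement. \textbf{(Section~\ref{sec:limits})}
\end{itemize}

The call bound does not bound the vendor's work: our honest implementation answers one challenge at roughly the cost of $O(n)$ runs. The results are theoretical, and we report no experiments.

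\section{Preliminaries}\label{sec:prelim}

\subsection{Assumptions and Notations}

Rows come from a finite set $\X$ and outputs from a finite set $\Y$. A \emph{mechanism} is a function $\M:\X^n\times\R\to\Y$, where $\R$ is a finite set of coins. We write $\M(S)$ for its output on uniformly random coins. All mechanisms are non-interactive. Table~\ref{tab:notation} lists the remaining notation.

\begin{table}[t]
\centering
\caption{Notations}\label{tab:notation}
\begin{tabularx}{\linewidth}{lX}
\toprule
Notation & Definition\\
\midrule
$n$ & number of rows in one run; each $i\in[n]$ is called a \emph{slot}\\
$B$ & data overhead; the database has $N=nB$ rows\\
$k$ & number of candidate rows per slot in a challenge, including the current row\\
$L$ & largest number of walks in an audit, and largest length of a walk\\
$\Lambda$, $w_l$ & an integer $\Lambda\ge2$ and the weights $w_l=\Lambda^l/\sum_{m=0}^L\Lambda^m$, for $0\le l\le L$\\
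$T$ & number of rounds of the wrapper\\
$(z)_+$ & $\max\{z,0\}$\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Privacy Notions}

\begin{Def}[differential privacy~\cite{DMNS06}]
Two databases of the same size are \emph{neighbouring}, written $D\simeq D'$, if they differ at one position. An algorithm $\W$ is $(\eps,\delta)$-DP if, for all $D\simeq D'$ and all events $E$,
\begin{equation}\label{eq:dp}
\Pr[\W(D)\in E]\le e^{\eps}\Pr[\W(D')\in E]+\delta.
\end{equation}
\end{Def}

Iterating \eqref{eq:dp} gives \emph{group privacy}. If $D$ and $D'$ differ at $z$ positions, then
\begin{equation}\label{eq:group}
\Pr[\W(D)\in E]\le e^{\eps z}\bigl(\Pr[\W(D')\in E]+\delta/\eps\bigr).
\end{equation}

\subsection{Panels}

A \emph{panel} is an array $U=(U_{i,a})$ indexed by slots $i\in[n]$ and candidates $a\in\Z_k$. Its current sample is $\tp(U)=(U_{i,0})_{i\in[n]}$. For $g\in\Z_k^n$, the \emph{rotated} panel $U^g$ has entries $U^g_{i,a}=U_{i,a+g_i}$.

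We arrange the database as $D\in\X^{n\times B}$, so each slot has $B$ rows of its own. A \emph{selection} $u\in[B]^n$ picks the sample $D[u]=(D_{i,u_i})_{i\in[n]}$. An \emph{index panel} is a panel $c$ with entries in $[B]$ whose $k$ entries in each slot are distinct. It picks the panel of rows $D[c]=(D_{i,c_{i,a}})_{i,a}$.

\section{Problem Setup}\label{sec:setup}

We model the vendor's program as two routines.

\begin{Def}[stateless box]\label{def:box}
A \emph{box} with public parameters $n$, $k\ge2$ and $\R$ is a pair of possibly randomized routines
\[
\Run:\X^n\times\R\to\Y,\qquad \Swap:\X^{n\times k}\times\R\to\Z_k^n\times\R.
\]
It is \emph{stateless} if each answer is drawn afresh from a distribution that depends only on the arguments of that call.
\end{Def}

\begin{Def}[challenge]\label{def:check}
$\Chk(U,r,y)$ calls $\Swap(U,r)$ and obtains $(g,r')$. It \emph{passes with result $(g,r')$} if
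\begin{enumerate}
\item $g_i\neq0$ for every slot $i$;
\item a fresh call $\Swap(U^g,r')$ returns $(-g,r)$; and
\item a fresh call $\Run(\tp(U^g),r')$ returns $y$.
\end{enumerate}
Otherwise it \emph{fails}.
\end{Def}

Algorithm~\ref{alg:saw} is the wrapper. It only draws random numbers, forwards rows and compares answers.

\begin{algorithm}[t]
\caption{Swap-Audit Wrapper (SAW)}\label{alg:saw}
\begin{algorithmic}[1]
\Require Database $D\in\X^{n\times B}$; a box; integers $L,\Lambda,T$.
\For{$T$ rounds}
  \State Flip a fair coin. On heads, run $\Trial(D)$; if it accepts some $y$, \Return $y$.
\EndFor
\State \Return $\bot$
\Statex
\Statex \textbf{Procedure} $\Trial(D)$:
\State Draw $u\in[B]^n$ and $r\in\R$ uniformly, and set $y\gets\Run(D[u],r)$.
\State Draw $j,h\in\{0,\dots,L\}$ independently, each with probabilities $(w_l)$.
\For{$j$ walks}
  \State $(u',r')\gets(u,r)$
  \For{$h$ steps}
    \State Draw a uniform index panel $c$ with $\tp(c)=u'$.
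    \State Run $\Chk(D[c],r',y)$. If it fails, \textbf{reject}.
    \State Let $(g,r'')$ be its result, and set $(u',r')\gets(\tp(c^g),r'')$.
  \EndFor
\EndFor
\State \textbf{accept} $y$
\end{algorithmic}
\end{algorithm}

\subsection{Threat Model}

\begin{itemize}[leftmargin=*]
\item The \textbf{vendor} supplies any stateless box. The box reads every row passed to it. It may ignore the supplied coins, use randomness of its own, and have the neighbouring databases hard-wired. In particular, it may add GPM noise or encrypt its input into its output.
\item The \textbf{curator} executes Algorithm~\ref{alg:saw} correctly, with secret fair coins. It runs each call in a freshly reset sandbox that has no clock and no outside channel. An answer that is malformed or exceeds a fixed step limit is replaced by a default value.
\item The \textbf{attacker} is computationally unbounded and knows the box. It sees the wrapper's output, but not its calls or its running time.
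\end{itemize}

The curator's coins may come from an untrusted library, provided that the library is stateless, is not constant, and never sees the data. Comparing two of its outputs and discarding ties gives an exactly fair bit~\cite{vN51}.

\subsection{Guarantees of the Wrapper}

Privacy will hold for all stateless boxes. Utility will hold for those that answer challenges correctly.

\begin{Def}[certified implementation]\label{def:cert}
A deterministic box is an \emph{$\eta$-certified implementation} of $\M$ if the following hold.
\begin{enumerate}
\item For every $S$ and uniform $r$, the value $\Run(S,r)$ is distributed as $\M(S)$.
\item For every panel $U$, and uniform $g\in\Z_k^n$ and $r$, the challenge $\Chk\bigl(U^g,r,\Run(\tp(U^g),r)\bigr)$ fails with probability at most $\eta$.
\end{enumerate}
\end{Def}

\begin{Thm}[main theorem]\label{thm:main}
Let $0<\eps\le1$ and $0<\delta<1$. Let $L,T\ge1$, $\Lambda\ge2$ and $B$ be integers with
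\begin{equation}\label{eq:params}
\Lambda^{L}\ge\frac1\delta,\qquad B\ge1+\frac{2T(k-1)\Lambda(L^2+1)}{\eps}.
\end{equation}
\begin{enumerate}
\item \emph{(Privacy.)} For every stateless box, $\SAW$ is $(\eps,\delta)$-DP.
\item \emph{(Cost.)} $\SAW$ always makes at most $T(1+3L^2)$ calls.
\item \emph{(Fidelity.)} Let the box be an $\eta$-certified implementation of $\M$. For every $D$, the total variation distance between $\SAW(D)$ and $\M(D[u])$, with $u\in[B]^n$ uniform, is at most $2^{-T}+L^2\eta$.
\end{enumerate}
\end{Thm}

Part~2 holds because a trial makes one initial call and at most $L^2$ challenges. Part~1 is proved in Section~\ref{sec:privacy} and part~3 in Section~\ref{sec:fidelity}.

For constant $k$ and $T$, the choice $\Lambda=2$ and $L=\lceil\log_2(1/\delta)\rceil$ gives $O(\log^2(1/\delta))$ calls and $B=O(\log^2(1/\delta)/\eps)$. The choice $L=\lceil1/\alpha\rceil$ and $\Lambda=\lceil\delta^{-\alpha}\rceil$, for a constant $\alpha>0$, gives $O(1)$ calls and $B=O(\delta^{-\alpha}/\eps)$.

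\section{Analysis of the Privacy Guarantee}\label{sec:privacy}

Fix a stateless box. Let $\rho(y\mid S,r)$ and $\sigma(g,r'\mid U,r)$ be the answer distributions of $\Run$ and $\Swap$. A \emph{state} is a triple $\omega=(u,r,y)$. The initial state of a trial has distribution
\[
\pi_D(u,r,y)=B^{-n}|\R|^{-1}\rho(y\mid D[u],r).
\]
Let $P_D(\omega,\omega')$ be the probability that one step of a walk at $\omega$ passes its challenge and moves to $\omega'$. The rows of $P_D$ sum to at most $1$, and a step never changes $y$. A walk of length $h$ from $\omega$ survives with probability $s^D_h(\omega)=(P_D^h\mathbf 1)(\omega)$.

Given the initial state, the walks of a trial are independent. The trial therefore accepts with probability
\begin{equation}\label{eq:accept}
a_D(\omega)=\sum_{j,h=0}^L w_jw_h\,s^D_h(\omega)^j\qquad(0^0=1).
\end{equation}
The probability that it accepts an output in $A\subseteq\Y$ is
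\[
\mu_D(A)=\sum_{\omega:\,y\in A}\pi_D(\omega)\,a_D(\omega).
\]

\subsection{Reversibility}

\begin{Lem}\label{lem:rev}
For every $D$ and all states $\omega,\omega'$,
\[
\pi_D(\omega)P_D(\omega,\omega')=\pi_D(\omega')P_D(\omega',\omega).
\]
\end{Lem}

\begin{proof}
Both sides vanish unless the outputs agree, so let $\omega=(u,r,y)$ and $\omega'=(u',r',y)$. Each selection is the top of exactly $K=((B-1)\cdots(B-k+1))^n$ index panels. The three calls in a challenge are answered independently, so the left side equals
\[
\frac{\rho(y\mid D[u],r)\,\rho(y\mid D[u'],r')}{B^n|\R|K}\sum_{(c,g)}\sigma(g,r'\mid D[c],r)\,\sigma(-g,r\mid D[c^g],r').
\]
The sum is over index panels $c$ and nowhere-zero $g$ with $\tp(c)=u$ and $\tp(c^g)=u'$. The map $(c,g)\mapsto(c^g,-g)$ is a bijection onto the corresponding index set for the right side, and it exchanges the two factors of each term.
\end{proof}

\subsection{Privacy of One Trial}

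Let $D\simeq D'$ differ at position $(i^*,b^*)$. Let $\Omega_1$ be the set of states with $u_{i^*}=b^*$, and let $\Omega_0$ be its complement. A step from a state in $\Omega_0$ puts this position in its index panel with probability
\[
q=\frac{k-1}{B-1}.
\]
We first compare the two audits when the differing row is not in the initial sample.

\begin{Lem}\label{lem:absent}
For every $\omega\in\Omega_0$, we have $\pi_D(\omega)=\pi_{D'}(\omega)$ and
\[
a_D(\omega)\le(1+\Lambda qL)^L\,a_{D'}(\omega).
\]
\end{Lem}

\begin{proof}
The first claim holds because $D[u]=D'[u]$. For the second, couple the walks on $D$ and $D'$. Use the same index panels and the same answers until a panel contains $(i^*,b^*)$. Before then, all calls have identical arguments and the state remains in $\Omega_0$. Such a panel occurs within $h\le L$ steps with probability at most $qL$. Hence $s_h^D(\omega)\le s+qL$, where $s=s_h^{D'}(\omega)$.

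We have $w_{l+m}=\Lambda^mw_l$ and $\binom{l+m}{m}\le\binom Lm$ whenever $l+m\le L$. Therefore
\[
\sum_{j=0}^Lw_j(s+qL)^j=\sum_{l=0}^Lw_ls^l\sum_{m=0}^{L-l}\binom{l+m}{m}(\Lambda qL)^m\le(1+\Lambda qL)^L\sum_{l=0}^Lw_ls^l.
\]
Multiply by $w_h$ and sum over $h$.
\end{proof}

When the differing row is in the initial sample, no such coupling is available, since the box chose $y$ after seeing that row. We instead move the starting point of all the walks by one step.

\begin{Lem}\label{lem:shift}
For every state $\omega$,
\[
a_D(\omega)\le2\delta+\Lambda\sum_{\omega'}P_D(\omega,\omega')\,a_D(\omega').
\]
\end{Lem}

\begin{proof}
The terms of \eqref{eq:accept} with $j=0$ or $h=0$ sum to at most $2w_0\le2\Lambda^{-L}\le2\delta$. For $j,h\ge1$, apply Jensen's inequality to the variable that equals $s^D_{h-1}(\omega')$ after a successful step to $\omega'$, and $0$ after a failure. This gives
\[
s_h^D(\omega)^j=\Bigl(\sum_{\omega'}P_D(\omega,\omega')\,s^D_{h-1}(\omega')\Bigr)^j\le\sum_{\omega'}P_D(\omega,\omega')\,s^D_{h-1}(\omega')^j.
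\]
Multiply by $w_jw_h=\Lambda w_jw_{h-1}$ and sum over $1\le j,h\le L$.
\end{proof}

\begin{Prop}\label{prop:trial}
Let $\gamma=\Lambda q(L^2+1)$. For all $D\simeq D'$ and $A\subseteq\Y$,
\[
\mu_D(A)\le e^{\gamma}\mu_{D'}(A)+2\delta/B.
\]
\end{Prop}

\begin{proof}
All sums below range over states whose output lies in $A$. Write $\mu_D(A)=m_0+m_1$, where $m_b=\sum_{\omega\in\Omega_b}\pi_D(\omega)a_D(\omega)$.

A successful step changes the index in every slot, so it takes $\Omega_1$ into $\Omega_0$. A step from $\Omega_0$ enters $\Omega_1$ with probability at most $q$. Also, $\pi_D(\Omega_1)=1/B$. Lemma~\ref{lem:shift} and then Lemma~\ref{lem:rev} give
\begin{align*}
m_1&\le\frac{2\delta}B+\Lambda\sum_{\omega'\in\Omega_0}a_D(\omega')\sum_{\omega\in\Omega_1}\pi_D(\omega)P_D(\omega,\omega')\\
&=\frac{2\delta}B+\Lambda\sum_{\omega'\in\Omega_0}\pi_D(\omega')a_D(\omega')\sum_{\omega\in\Omega_1}P_D(\omega',\omega)
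\;\le\;\frac{2\delta}B+\Lambda q\,m_0.
\end{align*}
By Lemma~\ref{lem:absent}, $m_0\le(1+\Lambda qL)^L\mu_{D'}(A)$. Finally, $(1+\Lambda q)(1+\Lambda qL)^L\le e^\gamma$.
\end{proof}

\subsection{Privacy of the Wrapper}

It remains to account for rejections. The coin flips in Algorithm~\ref{alg:saw} serve to hide them.

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
By \eqref{eq:params}, $2T\gamma\le\eps$ and $B\ge\max\{T,k\}$. Put $\zeta=2\delta/B$, and note that $\zeta\le2q\le\gamma$.

A round returns nothing with probability $p_D=1-\mu_D(\Y)/2\ge1/2$. Proposition~\ref{prop:trial}, with the databases exchanged, gives
\[
\mu_D(\Y)\ge e^{-\gamma}\bigl(\mu_{D'}(\Y)-\zeta\bigr)\ge\mu_{D'}(\Y)-\gamma-\zeta.
\]
Hence $p_D\le p_{D'}+\gamma\le e^{2\gamma}p_{D'}$. For $A\subseteq\Y$, it follows that
\begin{align*}
\Pr[\SAW(D)\in A]&=\frac{\mu_D(A)}2\sum_{t=0}^{T-1}p_D^{\,t}\le e^{\gamma+2\gamma(T-1)}\Pr[\SAW(D')\in A]+\frac{T\zeta}2,\\
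\Pr[\SAW(D)=\bot]&=p_D^{\,T}\le e^{2\gamma T}\Pr[\SAW(D')=\bot].
\end{align*}
Both exponents are at most $\eps$, and $T\zeta/2=T\delta/B\le\delta$. Every event has the form $A$ or $A\cup\{\bot\}$, so \eqref{eq:dp} follows.
\end{proof}

\section{Certified Implementations}\label{sec:honest}

A wrapper that always refuses is also private. We now show that honest vendors can pass the audit.

\subsection{Fidelity}\label{sec:fidelity}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 3]
Consider one step from a state distributed as $\pi_D$. Its index panel is uniform among all index panels, and its coins are uniform and independent of the panel. A uniformly random rotation leaves this distribution unchanged. By Definition~\ref{def:cert}, the step fails with probability at most $\eta$.

Summing Lemma~\ref{lem:rev} over $\omega$ gives $\pi_DP_D\le\pi_D$ pointwise, and so $\pi_DP_D^t\le\pi_D$ for every $t$. Thus any given step of any given walk is reached and fails with probability at most $\eta$. A trial therefore rejects with probability at most $L^2\eta$.

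At least one trial is run, except with probability $2^{-T}$. The first trial draws $y$ as $\M(D[u])$, and this $y$ is released unless the trial rejects.
\end{proof}

\subsection{Construction}

Privacy proofs often show that something more informative than the output is private, such as all the noisy iterates of an optimizer. Our construction can use that extra information.

\begin{Def}[views]\label{def:view}
Functions $V_1,\dots,V_n$ on $\X^n\times\R$ are \emph{$(\eps_0,\delta_0)$-private views} of $\M$ if, for every slot $i$,
\begin{enumerate}
\item $\M(S,r)$ is a function of $V_i(S,r)$; and
\item for $S,S'$ that differ only in slot $i$ and uniform $r$, the distributions of $V_i(S,r)$ and $V_i(S',r)$ satisfy \eqref{eq:dp} with parameters $(\eps_0,\delta_0)$.
\end{enumerate}
The \emph{fibres} are the sets $F_i(S,v)=\{r:V_i(S,r)=v\}$. The views are \emph{rankable} if one can, in polynomial time, evaluate $V_i$, compute $|F_i(S,v)|$, and evaluate in both directions a fixed bijection between $F_i(S,v)$ and $\{0,\dots,|F_i(S,v)|-1\}$.
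\end{Def}

Every $(\eps_0,\delta_0)$-DP mechanism has private views, namely $V_i=\M$. These need not be rankable.

\begin{Thm}\label{thm:honest}
Suppose that $\M$ has $(\eps_0,\delta_0)$-private views, and let $k\ge e^{\eps_0}+1$. Then $\M$ has an $n\delta_0$-certified implementation. If $\M$ takes polynomial time and the views are rankable, then both routines take polynomial time, and $\Swap$ uses $O(nk)$ of the operations in Definition~\ref{def:view}.
\end{Thm}

For example, two alternatives per row suffice when $\eps_0\le\ln2$.

\begin{proof}
We first replace the row in one slot $i$. Fix an ordering of every fibre, using the given bijections if the views are rankable. On input $(U,r)$, let $v=V_i(\tp(U),r)$. For $a\in\Z_k$, let $S^a$ be $\tp(U)$ with its $i$-th row replaced by $U_{i,a}$. Put
\[
f_a=|F_i(S^a,v)|,\qquad f=\sum_af_a,\qquad f_{\max}=\max_af_a.
\]
Place the $f$ pairs $(a,r')$ with $r'\in F_i(S^a,v)$ on a circle, ordered first by $a$ and then within the fibre. Define $\Move_i^{+}(U,r)$ to be the pair $f_{\max}$ places after $(0,r)$. Define $\Move_i^{-}(U,r)$ to be the pair $f_{\max}$ places before it. Let $e_i$ be the $i$-th unit vector of $\Z_k^n$.

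\emph{Moves can be undone.} Suppose that $\Move_i^{\pm}(U,r)=(a,r')$. The input $(U^{ae_i},r')$ has the same view $v$, and hence the same output. It also defines the same circle, with $a$ subtracted from every candidate label. Therefore
\begin{equation}\label{eq:undo}
\Move_i^{\mp}(U^{ae_i},r')=(-a,r),\qquad\M(\tp(U^{ae_i}),r')=\M(\tp(U),r).
\end{equation}

\emph{Moves rarely keep the row.} The pairs with $a=0$ form an arc of length $f_0\le f_{\max}$. In either direction, at most $(f_0+f_{\max}-f)_+$ of them are moved back into this arc. This number is zero if the maximum is attained at some $a\ne0$. It is therefore at most
\[
\Bigl(f_0-\sum_{a\ne0}f_a\Bigr)_+\le\frac1{k-1}\sum_{a\ne0}\bigl(f_0-(k-1)f_a\bigr)_+\le\frac1{k-1}\sum_{a\ne0}\bigl(f_0-e^{\eps_0}f_a\bigr)_+.
\]
Now fix $U$ and regard each $f_a$ as a function of $v$. Privacy of $V_i$, applied to the event $\{v:f_0>e^{\eps_0}f_a\}$, gives $\sum_v(f_0-e^{\eps_0}f_a)_+\le\delta_0|\R|$. So for every $U$ and uniform $r$, each of $\Move_i^\pm(U,r)$ returns $a=0$ with probability at most $\delta_0$.

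\emph{The box.} Its coin set is $\R\times\{+,-\}$, and $\Run(S,(r,\pm))=\M(S,r)$. On input $(U,(r,+))$, the routine $\Swap$ performs the updates
\[
(g_i,r)\gets\Move_i^+(U,r),\qquad U\gets U^{g_ie_i}
\]
for $i=1,\dots,n$, and returns $(g,(r,-))$. On input $(U,(r,-))$, it uses $\Move_i^-$ for $i=n,\dots,1$, and returns $(g,(r,+))$. By \eqref{eq:undo}, conditions 2 and 3 of Definition~\ref{def:check} always hold when $y$ is the output of $\Run$.

For condition 1, fix a panel $U$ and let $(\tilde g,r)\in\Z_k^n\times\R$ represent the input $(U^{\tilde g},r)$. By \eqref{eq:undo}, every move permutes $\Z_k^n\times\R$. If $(\tilde g,r)$ starts out uniform, it is therefore uniform before each of the $n$ moves. Each $g_i$ is then zero with probability at most $\delta_0$, and a union bound completes the proof.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:honest} combine as follows, with $\Lambda=2$ and $T=\lceil\log_2(2/\beta)\rceil$.

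\begin{Cor}\label{cor:main}
Let $0<\eps\le1$ and $0<\beta,\delta\le1/2$, and put $L=\lceil\log_2(1/\delta)\rceil$. Let $\M$ be an $(\eps_0,\delta_0)$-DP mechanism on $n$ rows, with $\eps_0=O(1)$ and $\delta_0\le\beta/(2nL^2)$. Then $\SAW$ can be run on $N=O(nL^2\log(1/\beta)/\eps)$ rows with $O(L^2\log(1/\beta))$ calls, so that
\begin{enumerate}
\item it is $(\eps,\delta)$-DP for every stateless box; and
\item for a suitable implementation of $\M$, its output is within total variation distance $\beta$ of $\M(D[u])$.
\end{enumerate}
\end{Cor}

If the rows of $D$ are drawn independently from a population, then $D[u]$ consists of $n$ independent rows from that population. Every accuracy guarantee of $\M$ for the population then carries over, with additional failure probability at most $\beta$.

\subsection{Efficient Examples}

In both examples below, the mechanism generates a transcript $z=(z_1,\dots,z_m)$ and outputs $\varphi(z,r_0)$. Here $\varphi$ is any polynomial-time post-processing with its own coins $r_0$. Each coin is uniform on an interval of integers. A value is \emph{drawn by inversion} if it is an efficient function of its own coin, and the coins giving each value form an interval whose endpoints are efficiently computable.

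\begin{Prop}\label{prop:examples}
The following views are rankable.
\begin{enumerate}
\item Each $z_t$ is drawn by inversion, from a distribution that depends on $S$ and $z_{<t}$. The view is $V_i=(z,r_0)$.
\item Each $z_t$ equals $\sum_{l=1}^nb_{t,l}\,G_t(S_l;z_{<t})+\xi_t$, where $G_t$ is efficiently computable with values in $\Z^d$. The sampling bits $b_{t,l}$ and the coordinates of the noise $\xi_t$ are drawn by inversion from fixed distributions. The view $V_i$ consists of $z$, $r_0$ and the coins of all $b_{t,l}$ with $l\ne i$.
\end{enumerate}
\end{Prop}

\begin{proof}
In the first case a fibre is a product of intervals, which can be counted and indexed in mixed radix. In the second, fix $S$ and the view. For each $t$ and each value of $b_{t,i}$, the vector $\xi_t$ is determined. The free coins of step $t$ thus range over a disjoint union of two products of intervals. The fibre is the product of these sets over $t$, and can be counted and indexed in the same way.
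\end{proof}

The first case includes finite-precision adaptive compositions of Gaussian and Laplace mechanisms, and of exponential mechanisms over polynomially many candidates. The second is DP-SGD~\cite{ACG16} with rounded gradients and discrete noise. After the contributions of the other rows are subtracted, its view is an adaptive composition of subsampled noise additions on row $i$ alone. Amplification by subsampling is therefore available when bounding $\eps_0$.

\section{Limits of Enforcement}\label{sec:limits}

Call a wrapper \emph{faithful} to $\M$ if, on every $D$, its output is within total variation distance $1/4$ of $\M(S)$, for some random sample $S$ of rows at $n$ distinct positions of $D$.

\subsection{Lower Bounds on Data and Calls}

\begin{Thm}\label{thm:lower}
Fix $n$ divisible by $4$, $k=3$, integers $B,Q\ge1$, $0<\eps\le1$ and $0<\delta<1$. Let $\X=\Y=\{0,1\}^\ell$, with $\ell$ sufficiently large in terms of these parameters. Suppose that a wrapper on $N=nB$ rows makes at most $Q$ calls and is $(\eps,\delta)$-DP for every stateless box. Suppose also that it is faithful to every $(\ln2,2^{1-n/4})$-DP mechanism when given the implementation of Theorem~\ref{thm:honest}. Then
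\[
B\ge\frac{\ln(\eps/(3\delta))}{3\eps\ln(4Q)}\qquad\text{and}\qquad(80BQ)^Q\ge\frac1{3\delta}.
\]
\end{Thm}

For constant $\eps$, if $B$ and $Q$ are both polylogarithmic in $1/\delta$, then both are $\Omega(\log(1/\delta)/\log\log(1/\delta))$. The costs of SAW are thus at most the squares of the best possible, up to $\log\log$ factors. If $Q$ is constant, then $B$ must grow as a power of $1/\delta$, as it does in Theorem~\ref{thm:main}.

\begin{proof}[Proof sketch]
The honest mechanism reveals a secret string when given enough genuine rows. For the first bound, which adapts the arguments of~\cite{LRSS25,SS25}, the malicious box also demands a row from a small hidden set. For the second, it reveals the string only rarely, but much more often when a target row is present. Appendix~\ref{app:lower} gives the full proof.
\end{proof}

\subsection{Source Code Is Not a Substitute}

One might hope to dispense with $\Swap$ when the program is open source. In general this is impossible.

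\begin{Thm}\label{thm:whitebox}
Assume that the decisional linear problem is hard in bilinear groups. Let $\kappa$ be the security parameter, let $n=4\kappa$, and let $N\ge n$ be polynomial in $\kappa$. No probabilistic polynomial-time algorithm $\W(1^\kappa,C,D)$ on $N$-row databases has both of the following properties for all large $\kappa$.
\begin{enumerate}
\item For every circuit $C$ computing a mechanism on $n$ rows, $\W(1^\kappa,C,\cdot)$ is $(\kappa/2,\,1/(2N))$-DP.
\item Whenever $C$ is $(\ln2,2^{3-\kappa})$-DP, $\W(1^\kappa,C,\cdot)$ is faithful to $C$.
\end{enumerate}
\end{Thm}

\begin{proof}[Proof sketch]
Following Bun, Chen and Vadhan~\cite{BCV16}, we let the rows be signed messages and let the mechanism prove knowledge of one of them. The circuit contains a reference string with two indistinguishable modes. In one mode the mechanism is private. In the other, a key extracts a row from any useful output, whoever computed it. Appendix~\ref{app:whitebox} gives the full proof.
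\end{proof}

Theorem~\ref{thm:whitebox} does not rule out formal verification, where the vendor supplies a proof along with the code. It shows that a general wrapper needs some extra evidence. Together with Theorem~\ref{thm:main}, it also explains why efficiency in Theorem~\ref{thm:honest} needs a hypothesis. Under the same assumption, no efficient compiler can turn the code of every DP mechanism into an efficient implementation that passes the audit.

\section{Related Work}

Black-box testing of DP faces strong sample lower bounds~\cite{GM18}, and GPM~\cite{SH25} adds a computational obstruction. Grey-box audits find implementation bugs by instrumenting a library~\cite{CED26}. Cryptographic proofs certify that a specified mechanism was executed~\cite{NFPH15,BC23}, whereas SAW is given no specification. Checking each answer of an untrusted program through further calls goes back to Blum and Kannan~\cite{BK95}. Combining untrusted components with a small trusted one is the approach of cliptography~\cite{RTYZ16}.

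The closest line of work is on privacy wrappers for untrusted functions~\cite{JR13,KL23}. Linder, Raskhodnikova, Smith and Steinke~\cite{LRSS25} approximate a real-valued function on the full database, with $N^{\Theta(\log(1/\delta)/\eps)}$ evaluations when a sensitivity bound is claimed. Steinke and Steinke~\cite{SS25} trade data against evaluations, with sample-and-aggregate~\cite{NRS07} at one extreme. Brown et al.~\cite{BLMS26} obtain polynomial time for monotone statistics. Afzali, Ashtiani and Smith~\cite{AAS26} treat vector-valued functions and return a point in the convex hull of nearby values. These wrappers need no extra routine, but they rely on the numerical structure of the output. Ghazi et al.~\cite{GKK23} apply propose-test-release~\cite{DL09} to an arbitrary algorithm. Their test is inefficient, because it compares output distributions after all deletions of $\Theta(\log(1/\delta)/\eps)$ users.

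Releasing an output only if other data could have produced it is the idea of plausible deniability. Bindschaedler, Shokri and Gunter~\cite{BSG17} derive DP from it for a trusted generator seeded by one record. Replicable algorithms, which reproduce their output on fresh data with the \emph{same} coins, can also be made private~\cite{GKM21,BGH23}. Changing the coins to preserve the output is the randomness alignment technique of privacy proofs~\cite{ZK17}. Our panels resemble the supersamples of Steinke and Zakynthinou~\cite{SZ20}, and our repetition of trials is in the spirit of Liu and Talwar~\cite{LT19}.

Three ingredients come from Markov chain Monte Carlo. Tests that use reversibility without assuming mixing are due to Besag and Clifford~\cite{BC89}, and Chikina et al.~\cite{CFMP20} study versions with several walks. Enforcing reversibility by running a move backwards appears in~\cite{ZHG18}. The circular shift in Theorem~\ref{thm:honest} is the weight allocation of Suwa and Todo~\cite{ST10}.

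\section{Conclusion}

An undetectable backdoor need not break privacy. If a program can be reset between calls, SAW makes its release differentially private with $O(\log^2(1/\delta))$ calls at any fixed failure probability. An honest vendor who supplies the swap routine keeps its mechanism's output, at the price of running on a subsample.

Two questions remain open. The first is to close the quadratic gap between Theorems~\ref{thm:main} and~\ref{thm:lower}. The second is to handle interactive mechanisms without paying for each round separately, since there the time at which the wrapper stops answering is a further source of leakage.

\appendix
\section{Deferred Proofs}

Both proofs use the same noisy threshold. For $n=4\nu$, let $\tau=3\nu+\xi$, where $\Pr[\xi=x]\propto2^{-|x|}$ on the integers with $|x|<\nu$. Then $n/2<\tau<n$, and $\tau$ can be sampled exactly from a finite set of coins. Shifting $\xi$ by one changes each probability by a factor of at most $2$, except at an endpoint of mass at most $2^{1-\nu}$. So for any integer count $t(S)$ of sensitivity $1$, the test $t(S)\ge\tau$ is $(\ln2,2^{1-n/4})$-DP.

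\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $\W$ be the wrapper. Let $D$ consist of $N$ distinct, uniformly random nonzero strings, which we call \emph{genuine}. Let $y^*$ be an independent uniform nonzero string. Let $\M(S)$ output $y^*$ if $S$ has at least $\tau$ distinct genuine rows, and the zero string otherwise. Probabilities below are also taken over $D$ and $y^*$, and $o(1)$ refers to $\ell\to\infty$. The privacy inequalities hold for each fixed box and database, so they hold on average too.

The \emph{honest box} is the implementation of Theorem~\ref{thm:honest} with $V_i=\M$, where all fibres inherit one fixed order on the coins. By faithfulness, $\W(D)$ outputs $y^*$ with probability at least $3/4$ when given this box. All boxes below keep the honest $\Swap$ and only replace some answers $y^*$ of $\Run$ by zero. We use two observations.
\begin{enumerate}[label=(\alph*)]
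\item The routine $\Swap$ does not depend on the value of $y^*$. So the probability that $\W$ outputs $y^*$ without having received it is $o(1)$.
\item Suppose that some rows of the wrapper's input are replaced by the zero string. Until $\W$ passes one of the missing rows to the box, the answers do not depend on those rows. It passes at most $3nQ$ rows in all, so it passes a missing row with probability $o(1)$.
\end{enumerate}

\paragraph{The first bound.}
Let $z=\min\{N,\lceil2B\ln(4Q)\rceil\}$, and let $Z$ be a uniformly random set of $z$ genuine rows. The malicious box suppresses the answer $y^*$ whenever $S$ has no row of $Z$.

An execution with the honest box is independent of $Z$. Each call in it that returns $y^*$ has more than $n/2$ distinct genuine rows. These rows avoid $Z$ with probability at most $(1-n/(2N))^z\le e^{-z/(2B)}$, and with probability zero if $z=N$. In either case the probability is at most $1/(4Q)$. By a union bound over the calls, $\W(D)$ outputs $y^*$ with probability at least $1/2$ when given the malicious box.

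Now replace the rows of $Z$ in the input by the zero string. By (a) and (b), this probability drops to $o(1)$. Group privacy \eqref{eq:group} gives $1/2\le e^{\eps z}(o(1)+\delta/\eps)$. For large $\ell$, this implies $\eps z\ge\ln(\eps/(3\delta))$. Since $z\le3B\ln(4Q)$, the first bound follows.

\paragraph{The second bound.}
Let $\theta=1/(80BQ)$. Box $0$ keeps each honest answer $y^*$ independently with probability $\theta$. For $x\in[N]$, box $x$ does the same, except that it keeps the answer with probability $1/(2Q)$ when $S$ contains the $x$-th genuine row. These boxes are stateless. Let $m_x$ be the probability that $\W(D)$ outputs $y^*$ with box $x$. Box $0$ reproduces each honest execution with at least $\theta^Q$ times its honest probability, so
\begin{equation}\label{eq:m0}
m_0\ge\tfrac34\theta^Q.
\end{equation}

Consider an execution in which $\W$ both receives and outputs $y^*$. Let the $x$-th genuine row be one of those in the first call that returns $y^*$. At least a $1/(2B)$ fraction of all $x\in[N]$ qualify. The execution is more likely under box $x$ than under box $0$ by a factor of at least
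\[
\frac{1/(2Q)}{\theta}\Bigl(1-\frac1{2Q}\Bigr)^Q\ge20B.
\]
Summing over these executions and using (a), we obtain
\[
\frac1N\sum_{x=1}^Nm_x\ge10m_0-o(1).
\]

On the other hand, let $D^x$ be $D$ with its $x$-th row replaced by the zero string. By (b), the outputs of $\W(D^x)$ with box $x$ and with box $0$ are within total variation distance $o(1)$. Apply DP to $(D,D^x)$ with box $x$, and to $(D^x,D)$ with box $0$. This gives
\[
m_x\le e^{2\eps}m_0+(1+e^\eps)\delta+o(1).
\]
Hence $(10-e^2)m_0\le(1+e)\delta+o(1)$, and so $m_0\le2\delta$ for large $\ell$. With \eqref{eq:m0}, this yields $\theta^Q\le3\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:whitebox}}\label{app:whitebox}

We use the following result of Groth, Ostrovsky and Sahai~\cite{GOS12}. Under the decisional linear assumption, circuit satisfiability has a non-interactive proof system whose reference string can be generated in two computationally indistinguishable modes. Both modes are perfectly complete.
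\begin{itemize}[leftmargin=*]
\item In the \emph{hiding} mode, proofs are perfectly zero-knowledge. In particular, their distribution does not depend on the witness.
\item In the \emph{binding} mode, the setup also outputs a key that efficiently extracts a witness from every accepting proof.
\end{itemize}
The assumption implies one-way functions, and hence signatures that are unforgeable under chosen-message attacks~\cite{Rom90}.

Generate a signature key pair with verification key $vk$. Let $D$ consist of $N$ independent uniform messages $m_1,\dots,m_N\in\{0,1\}^\kappa$, each with its signature. The circuit $C$ contains $vk$ and a reference string. It counts the rows of $S$ that are validly signed. If the count is at least $\tau$, it uses the first such row as the witness in a proof that some message has a valid signature under $vk$. Otherwise it outputs a fixed string. All sampling is done from finitely many bits, within the correct supports and with total variation error at most $2^{-\kappa}$.

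In the hiding mode, the output of $C$ is a post-processing of the threshold test, up to the sampling error. So $C$ is $(\ln2,\delta_0)$-DP with $\delta_0\le2^{1-\kappa}+3\cdot2^{-\kappa}\le2^{3-\kappa}$. On any $n$ rows of $D$, it always outputs an accepting proof. By property~2, $\W(1^\kappa,C,D)$ outputs an accepting proof with probability at least $3/4$.

This experiment runs in polynomial time. Hence in the binding mode the same probability is at least $3/4-o(1)$. The extraction key then recovers a validly signed message from the output. By unforgeability, this message is one of $m_1,\dots,m_N$, except with negligible probability. For large $\kappa$, there is therefore an index $i$ such that the extracted message equals $m_i$ with probability at least $0.7/N$.

Replace the $i$-th row by a fixed string. The input of $\W$ and the extraction key are now independent of $m_i$, so the extracted message equals $m_i$ with probability at most $2^{-\kappa}$. Apply property~1 for each fixed choice of keys and rows, and take the average. We obtain
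\[
\frac{0.7}N\le e^{\kappa/2}\,2^{-\kappa}+\frac1{2N},
\]
which is false for large $\kappa$. \qed

\end{document}
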